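# When the Learner Must Play Dice: Minimax Bandit Regret for Every Known Growth of the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for history-dependent rewards usually assume that the environment forgets any past within a fixed time. We let this time grow with the length of the past, at any known rate. The rate defines a clock, which ticks $N(n)$ times in $n$ steps. The minimax expected regret is $\Theta(nN(n)^{-1/(d+2)})$ for Lipschitz payoffs on $[0,1]^d$, and $\Theta(n\min\{1,\sqrt{K/N(n)}\})$ for $K\ge2$ arms. A randomized algorithm that knows the clock and the payoff class attains these rates at all $n$ simultaneously. Every ergodic environment with finitely many arms and reward values has such a clock. Under linear growth, no deterministic learner guarantees sublinear regret without knowing the horizon. If the growth is linear, $K$ is fixed and mean rewards depend only on the pulls, the minimax regret is $\Theta(n^{(K+1)/(K+2)})$ with a known horizon, but at least $n/(\log n)^{1+o(1)}$ infinitely often without one.

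## 1 Introduction

We study bandit optimization when rewards may depend on everything that happened before. At step $t$ the learner pulls an arm $X_t\in\mathcal X$ and receives $Y_t\in[0,1]$. The environment is *ergodic* if, after any history, pulling $x$ forever gives a limiting expected average reward $f(x)$ that does not depend on that history. With $f^*=\sup_x f(x)$, the regret is

$$\mathcal R_n=nf^*-\sum_{t=1}^nY_t .$$

A learner is *anytime* if it is not told $n$.

The extended abstract *"God Doesn't Play Dice with the World"* (Anonymous) proposes the anytime algorithm HCT for this problem, and Azar et al. (2014) analyze a later version. HCT has regret $\widetilde O(n^{(d+1)/(d+2)})$, where $d$ is the near-optimality dimension. The guarantee needs one constant $\tau$ that bounds the total influence of any history on the later rewards of an arm.

The motivating applications (games, auctions and routing) need not admit such a constant. Consider an opponent who best-responds to the frequencies of our past actions. Suppose that its payoffs lie in $[0,1]$ and that each of our arms has a unique best response, with margin $g$. After $t$ steps it can take about $t/g$ pulls of a new arm to change the opponent's reply. A reference price formed by averaging all past prices, or a backlog built up by a poor route, also takes longer to undo the longer it has accumulated. We ask what can be learned when the mixing time grows with the age of the process.

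Earlier guarantees restrict this growth. Arora et al. (2012) bound the policy regret against adversaries with bounded memory, and show that unrestricted memory forces linear regret. Recent sharp results such as Liu and Jia (2026) also concern a fixed memory. De Farias and Megiddo (2006) evaluate experts in reactive environments through increasingly long runs. The closest work is that of Ryabko and Hutter (2008) on countable classes of general reinforcement learning problems. They obtain the optimal average reward almost surely when recovering from $t$ steps costs $o(t)$, and show by example that $O(t)$ is not enough.

We show that linear growth is no barrier for expected regret, and neither is any other known growth. Let the mixing time at age $t$ be an arbitrary nondecreasing function $\tau(t)$. Let $N(n)$ be the number of iterations of $t\mapsto t+\tau(t)$ needed to get from $0$ to $n$. For finite and Lipschitz bandits, **the minimax regret per step has the same order as in the i.i.d. problem with $N(n)$ rounds** (Theorems 1 and 2). The bounds match without logarithmic factors, and their constants do not depend on $\tau(\cdot)$. The upper bound needs only a known modulus of ergodicity at each age, and it extends to any known near-optimality dimension.

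If $n$ is known, one can explore first and then commit. The difficulty is to be optimal at every $n$. Under fast growth, a single experiment lasts longer than the whole past, so the regret is linear while it runs. Yet the learner can never stop experimenting. Our algorithm, *Randomly Timed Tree search* (RTT), places its experiments at random times, so that each fixed horizon is unlikely to meet a costly one. Theorem 3 shows that this randomness is necessary, as is some knowledge of the growth. Theorem 4 gives a natural subclass in which knowing the horizon is worth a polynomial factor in regret.

## 2 Background

### 2.1 Statistical Assumption

An environment specifies the law of $Y_t$ given $X_t$ and the earlier pulls and rewards. It does not see the learner's private randomness. Define the cumulative bias at age $t$ by

$$B(t,L)=\sup_{x,\mathcal H_t}\left|\mathbb E\Big[\sum_{s=t+1}^{t+L}(Y_s-f(x))\,\Big|\,\mathcal H_t,\ X_{t+1:t+L}=x\Big]\right|,$$

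where $\mathcal H_t$ ranges over histories of length $t$. HCT assumes $B(t,L)\le\tau$. The age-dependent version is

$$B(t,L)\le\tau(t)\qquad\text{for all }t\ge0,\ L\ge1,\tag{1}$$

where $\tau(\cdot)$ is nondecreasing and takes positive integer values. We work under a still weaker condition.

A *clock* is a sequence of integers $0=t_0<t_1<\cdots$ with nondecreasing increments $\ell_k=t_k-t_{k-1}$. *Tick* $k$ consists of steps $t_{k-1}+1,\dots,t_k$. Put $N(n)=\min\{k:t_k\ge n\}$.

**Assumption 1 (Mixing on a clock).** *For all $k,L\ge1$,*
$$B(t_{k-1},L)\le \ell_k+L/\sqrt k .$$

Condition (1) implies Assumption 1 with $\ell_k=\tau(t_{k-1})$. We call this the *clock of $\tau$*.

**Proposition 1.** *Assumption 1 holds for some clock if and only if $B(t,L)/L\to0$ as $L\to\infty$ for each fixed $t$. In particular, every ergodic environment with finitely many arms and reward values has a clock.*

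*Proof.* Given the convergence, choose $\ell_k\ge\ell_{k-1}$ so large that $B(t_{k-1},L)\le L/\sqrt k$ for $L>\ell_k$. For smaller $L$, use $B\le L$. Conversely, Assumption 1 gives $B(t,L)\le t_k+L/\sqrt k$ whenever $t\le t_{k-1}$. Let $L\to\infty$ and then $k\to\infty$. In the finite case, the supremum defining $B(t,L)$ has finitely many terms. ∎

The extended abstract states that ergodicity with finitely many reward values yields a constant $\tau$. This is not correct: the environment built for Theorem 3(b) is a counterexample. Proposition 1 is a valid replacement.

### 2.2 Geometrical Assumptions

The learner is given nested finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal X$. Each cell $P$ has at most $b$ children and a representative $x_P\in P$. Write $\Delta(x)=f^*-f(x)$.

**Assumption 2 (Smoothness and dimension).** *The supremum $f^*$ is attained at some $x^*$. There are $K\ge1$ and $d\ge0$ such that, for every $h\ge0$:*

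*(a) $\Delta(y)\le2\Delta(x)+2^{-h}$ whenever $x$ and $y$ lie in the same cell of $\mathcal P_h$;*

*(b) at most $K2^{dh}$ cells $P\in\mathcal P_h$ have $\Delta(x_P)\le3\cdot2^{-h}$.*

Part (a) follows from the weak Lipschitz condition of Bubeck et al. (2011) when cells at depth $h$ have diameter at most $2^{-h}$. This can be arranged by skipping levels of their tree. Part (b) is the usual near-optimality count, and it implies $|\mathcal P_0|\le K$.

For integers $K$ and $d$, let $\mathcal F_{K,d}$ be the class of functions from $K$ disjoint copies of $[0,1]^d$ to $[0,1]$ that are 1-Lipschitz in the sup norm on each copy. It satisfies Assumption 2 with dyadic cubes and $b=2^d$. The case $d=0$ is the $K$-armed bandit.

## 3 Algorithm

RTT changes arms only between ticks. It maintains an *incumbent* arm, which it pulls whenever it is not experimenting.

A *trial* pulls one arm for $m$ consecutive ticks, starting at some tick $k$, and returns

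$$\widehat\mu=\frac1m\sum_{j=k}^{k+m-1}W_j,\qquad W_j=\frac1{\ell_j}\sum_{s=t_{j-1}+1}^{t_j}Y_s .\tag{2}$$

All ticks get equal weight. The ordinary sample mean could be dominated by the last tick.

A *test* takes a list of $A$ arms and integers $m,w$ with $Am\le w$, and lasts $3w$ ticks. It draws a fresh *offset* $u$ uniformly from $\{w,\dots,2w-1\}$. It pulls the incumbent for $u$ ticks, runs one trial of length $m$ for each entry of the list, and pulls the incumbent for the remaining ticks.

RTT runs epochs $H=0,1,2,\dots$, starting from an arbitrary incumbent $z_0$. Let $c$ be the least power of two with $c\ge4096\,b$.

---

**Algorithm 1** Epoch $H$ of RTT, with incumbent $z_H$.

**Descent.** Set $\mathcal C_0=\mathcal P_0$. For $h=0,\dots,H$:

1. Set $M_h=\lceil2K2^{dh}\rceil$, $A_h=bM_h+1$, $m_h=c\,4^h2^{\lceil(H-h)/2\rceil}$ and $w_h=2^{H-h}A_hm_h$.
2. List $z_H$, then the representatives of $\mathcal C_h$, and pad the list to length $A_h$ with copies of $z_H$. Test it with parameters $(m_h,w_h)$. Let $\widehat\mu_z$ be the estimate for the first entry.
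3. Let $\mathcal S_h$ consist of the cells $P\in\mathcal C_h$ with $\widehat\mu_P\ge\widehat\mu_z-3\cdot2^{-h}$. If there are more than $M_h$, keep the $M_h$ with the largest estimates.
4. Let $\mathcal C_{h+1}$ be the set of children of cells in $\mathcal S_h$.

**Tournament.** Let $J$ be the least integer with $16^J>M_H$. List $z_H$ and the representatives of $\mathcal S_H$, and pad the list to length $16^J$ with copies of $z_H$. For $r=0,\dots,J-1$:

5. Test the list with $m=4^H2^r$ and $w=16^J4^H2^{-r}$. Keep the sixteenth of the entries with the largest estimates.

As soon as the last trial ends, the remaining entry becomes the incumbent $z_{H+1}$.

---

A trial at depth $h$ may use an arm with gap about $2^{-h}$. The factor $2^{H-h}$ in $w_h$ makes such trials correspondingly unlikely at any given tick. Because of the padding, the timetable depends only on the offsets. The environment therefore cannot steer a costly trial toward a horizon of its choice.

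Several ingredients are borrowed. Searching a tree depth by depth under a budget is as in Bartlett et al. (2019). The tournament is a form of median elimination (Even-Dar et al., 2006). Randomly timed exploration appears in Lattimore and Hutter (2011), and guarantees for each individual round of an i.i.d. bandit are studied by Liu et al. (2024).

### 3.1 Main Results

All remaining proofs are in the appendices.

**Theorem 1.** *Fix any clock and suppose that Assumptions 1 and 2 hold. Given the clock, the partitions, $K$ and $d$, RTT satisfies, for all $n\ge1$,*

$$\mathbb E\mathcal R_n\le C_b\,n\left(\frac K{N(n)}\right)^{1/(d+2)},$$

*where $C_b$ depends only on $b$.*

**Theorem 2.** *Fix any clock and integers $K\ge1$, $d\ge0$ with $K2^d\ge2$. For every $n$ and every learner, even one that knows $n$, there is an environment with $f\in\mathcal F_{K,d}$ that satisfies Assumption 1 and has*

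$$\mathbb E\mathcal R_n\ge\frac n{48}\min\left\{1,\Big(\frac K{N(n)}\Big)^{1/(d+2)}\right\}.$$

*If the clock is the clock of $\tau$, this environment also satisfies (1).*

For fixed $K$ and $d$, these theorems give the following rates under (1).

| $\tau(t)$ | Order of $N(n)$ | Order of the minimax regret |
|---|---|---|
| constant $\tau\le n$ | $n/\tau$ | $\tau^{1/(d+2)}n^{(d+1)/(d+2)}$ |
| $\lceil(t+1)^\alpha\rceil$, $0<\alpha<1$ | $n^{1-\alpha}$ | $n^{1-(1-\alpha)/(d+2)}$ |
| $t+1$ | $\log n$ | $n/(\log n)^{1/(d+2)}$ |
| $(t+1)^2$ | $\log\log n$ | $n/(\log\log n)^{1/(d+2)}$ |
| $2^t$ | $\log^*n$ | $n/(\log^*n)^{1/(d+2)}$ |

The first row is the setting of HCT. The next theorem describes what ergodicity alone provides, and why Theorem 1 needs randomization and expectations.

**Theorem 3.**

*(a) Consider any countable family of environments, each with its own clock, that satisfy Assumption 2 with common partitions and parameters. One anytime learner has $\limsup_n\mathbb E\mathcal R_n/n\le0$ in all of them.*

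*(b) No anytime learner achieves this in all deterministic two-armed environments that have a clock.*

*(c) Consider the deterministic environments with $K\ge2$ arms that satisfy (1) with $\tau(t)=t+1$. If an anytime learner has $\limsup_n\mathbb E\mathcal R_n/n\le0$ in all of them, then in one of them*

$$\limsup_n\mathcal R_n/n\ge\tfrac18\ \text{ almost surely},\qquad\sum_j2^{-j}\,\mathbb E\mathcal R_{2^j}=\infty .$$

*In particular, the learner is not deterministic.*

Part (a) covers, for example, all ergodic $K$-armed environments with computable laws on a given finite reward set. The almost-sure statement in (c) is a bandit version of the obstruction found by Ryabko and Hutter (2008).

Finally, call an environment *action-driven* if the conditional mean of $Y_t$ is a function $\mu_t(X_1,\dots,X_t)$ of the pulls alone. This is the adaptive adversary of Arora et al. (2012) with added noise. It includes the best-responding opponent of Section 1.

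**Theorem 4.** *Fix integers $K\ge2$ and $\kappa\ge1$. Consider the action-driven $K$-armed environments that satisfy (1) with $\tau(t)=\kappa(t+1)$. Constants may depend on $K$ and $\kappa$.*

*(a) If $n$ is known, the minimax expected regret is $\Theta(n^{(K+1)/(K+2)})$.*

*(b) Some anytime learner has expected regret $O(n\log\log n/\log n)$ over the class. For every anytime learner there is an environment in the class in which, for every $\eta>0$, $\mathbb E\mathcal R_n\ge n/(\log n)^{1+\eta}$ for infinitely many $n$.*

## 4 Discussion

**Run time and space.** Each step of RTT updates a running sum, and each test ends with one sort. The lists in epoch $H$ have $O(bK2^{dH})$ entries. For $d=0$, the number of stored cells does not grow with $n$.

**Unknown horizon.** In i.i.d. bandits, the doubling trick turns polynomial fixed-horizon bounds into anytime bounds. Theorem 4 shows that no such conversion exists once the environment ages, because restarting the learner does not reset the environment. That the horizon is free in Theorem 1 is thus a property of that particular class.

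**Unknown clock and dimension.** RTT needs a valid clock, and by Theorem 3(b) some such information is unavoidable. Unlike HCT, it also needs $K$ and $d$. We do not prove adaptation to these parameters. Our rates are worst-case rates, and Theorem 4 shows that subclasses can be much easier. We leave open the action-driven rates for general $\tau(\cdot)$ and for continuous arm spaces.

## References

Anonymous. "God doesn't play dice with the world": Time to move beyond i.i.d. assumption. Extended abstract.

Arora, R., Dekel, O., and Tewari, A. (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77.

Azar, M. G., Lazaric, A., and Brunskill, E. (2014). Online stochastic optimization under correlated bandit feedback. In *ICML*.

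Bartlett, P. L., Gabillon, V., and Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *ALT*.

Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695.

de Farias, D. P. and Megiddo, N. (2006). Combining expert advice in reactive environments. *Journal of the ACM*, 53:762–799.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. In *NIPS*.

Lattimore, T. and Hutter, M. (2011). Asymptotically optimal agents. In *ALT*.

Liu, J. and Jia, H. (2026). Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659.

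Liu, J., Li, Y., Wang, R., and Yang, L. F. (2024). Uniform last-iterate guarantee for bandits and reinforcement learning. In *NeurIPS*.

Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 33:798–815.

Ryabko, D. and Hutter, M. (2008). On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405:274–284.

## A Proof of Theorem 1

Throughout, $C_b$ denotes a constant that depends only on $b$ and may change from line to line. Tests and epochs occupy deterministic sets of ticks. Given all the offsets, so do trials. Assumption 1 remains valid conditionally on the offsets, since the environment sees only pulls and rewards.

Every trial has a length $m$ that is a power of two, and starts at a tick $k>w\ge m$. Write $\xi=\widehat\mu-f(x)$ for the error of a trial of arm $x$.

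**Lemma 1.** *Conditionally on the offsets and on the history before the trial, $\mathbb E\xi^2\le49/m$.*

*Proof.* Put $D_j=W_j-f(x)$, and let $\mathbb E_i$ denote expectation given the history before tick $i$. For ticks $i\le j$ of the trial, let $p_j=\mathbb E_i\sum_{r=i}^j\ell_rD_r$. Since $i\ge k$, Assumption 1 gives

$$|p_j|\le\ell_i+(t_j-t_{i-1})/\sqrt k.$$

Summation by parts gives

$$\mathbb E_i\sum_{r=i}^jD_r=\frac{p_j}{\ell_j}+\sum_{r=i}^{j-1}\Big(\frac1{\ell_r}-\frac1{\ell_{r+1}}\Big)p_r .$$

All coefficients are nonnegative. Inserting the bounds on $|p_r|$ and reversing the summation by parts, we get

$$\Big|\mathbb E_i\sum_{r=i}^jD_r\Big|\le1+\frac{j-i+1}{\sqrt k}.\tag{3}$$

We now use a dyadic decomposition, in the manner of Peligrad and Utev (2005). Write $m=2^v$. For a dyadic block $I$ of the trial with first tick $i$, let $E_I=\mathbb E_i\sum_{r\in I}D_r$. Put $T_q=\sum_{|I|=2^q}E_I$. Then

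$$m\xi=(m\xi-T_0)+\sum_{q=0}^{v-1}(T_q-T_{q+1})+T_v .$$

The first term is a sum of $m$ martingale differences, each of variance at most $1/4$.

If $I$ has first tick $i$ and halves $I',I''$, then $E_{I'}+E_{I''}-E_I=E_{I''}-\mathbb E_iE_{I''}$. So $T_q-T_{q+1}$ is a sum of $m/2^{q+1}$ martingale differences. By (3), each has $L^2$ norm at most $1+2^q/\sqrt k$.

Finally, (3) and $m\le k$ give $|T_v|\le2\sqrt m$. By Minkowski's inequality,

$$\|m\xi\|_2\le\frac{\sqrt m}2+\sum_{q<v}\sqrt{\frac m{2^{q+1}}}\Big(1+\frac{2^q}{\sqrt k}\Big)+2\sqrt m\le(0.5+2.42+1.71+2)\sqrt m\le7\sqrt m.\qquad∎$$

Let $G_H=\mathbb E\Delta(z_H)$.

**Lemma 2.** *$G_{H+1}\le408\cdot2^{-H}+G_H/4$. Consequently $G_H\le1632\cdot2^{-H}$.*

*Proof.* Let $P_h^*$ be the cell at depth $h$ that contains $x^*$. By Assumption 2(a), its representative has gap at most $2^{-h}$.

Condition on the history before the test at depth $h$, and suppose that $P_h^*\in\mathcal C_h$. Call a trial *inaccurate* if $|\xi|>2^{-h}$. By Lemma 1 and Chebyshev's inequality, each trial is inaccurate with probability at most

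$$\delta_h=(49/c)\,2^{-(H-h)/2}.$$

We have $|\mathcal C_h|\le bM_h$. By Markov's inequality and a union bound, both of the following hold with probability at least $1-(2+2b)\delta_h$:

- the trials of $P_h^*$ and of the first entry are accurate;
- at most $M_h/2$ cells have inaccurate trials.

In that case $\widehat\mu_{P_h^*}\ge f^*-2\cdot2^{-h}\ge\widehat\mu_z-3\cdot2^{-h}$. Any cell whose estimate is at least $\widehat\mu_{P_h^*}$ has either an inaccurate trial or a representative with gap at most $3\cdot2^{-h}$. By Assumption 2(b) there are at most $M_h$ such cells, including $P_h^*$. Hence $P_h^*\in\mathcal S_h$.

Summing over $h$, the probability that $P_H^*\notin\mathcal S_H$, given the history before the epoch, is at most

$$4b\cdot\frac{49}c\cdot\frac1{1-2^{-1/2}}\le\frac14 .$$

The tournament list always contains $z_H$. Its smallest gap therefore has expectation at most $2^{-H}+G_H/4$.

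Now consider round $r$ of the tournament, and let $\star$ be an entry of smallest gap. If $\star$ is kept, the smallest gap does not change. Otherwise every kept entry $a$ satisfies $\Delta(x_a)-\Delta(x_\star)\le|\xi_a|+|\xi_\star|$. Average this over the kept entries. The smallest gap increases by at most $|\xi_\star|$ plus 16 times the average of $|\xi_a|$ over the whole list. By Lemma 1, the expected increase is at most $17\cdot7\cdot2^{-H-r/2}$.

These increases sum to at most $407\cdot2^{-H}$, which proves the recursion. The second claim follows by induction from $G_0\le1$. ∎

Cut the sequence of ticks at the beginning and end of every trial, and call the pieces *episodes*. The arm is constant during an episode and is determined when the episode starts. The endpoints of episodes depend only on the offsets.

**Lemma 3.** *Let tick $k$ belong to epoch $H$, and let $x^{(k)}$ be the arm pulled in it. Then:*

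*(i) $\mathbb E\Delta(x^{(k)})\le C_b2^{-H}$;*

*(ii) an episode starts at tick $k$ with probability at most $2^{1-H}$;*

*(iii) the episode containing tick $k$ starts at a tick $k'$ with $1/\sqrt{k'}\le2^{1-H}$;*

*(iv) $k\le C_bK2^{(d+2)H}$.*

*Proof.* (i) Let tick $k$ lie in a test with list $x_1,\dots,x_A$ and parameters $m,w$. The offset of this test is independent of its list. A given trial covers tick $k$ for at most $m$ of the $w$ possible offsets. Hence

$$\mathbb E\Delta(x^{(k)})\le G_H+G_{H+1}+\frac mw\,\mathbb E\sum_{a=1}^A\Delta(x_a).\tag{4}$$

By Lemma 2, it remains to bound the last term.

For $Q\in\mathcal C_h$, put $e_Q=3\cdot2^{-h}+|\xi_Q|+|\xi_z|$, with the errors taken from the test at depth $h$. Step 3 ensures that

$$\Delta(x_Q)\le\Delta(z_H)+e_Q\qquad\text{for }Q\in\mathcal S_h .$$

Since $7/\sqrt{m_h}\le2^{-h}$, each $e_Q$ has $L^2$ norm at most $5\cdot2^{-h}$ given the history before that test. Bounding sums over $\mathcal S_h$ by sums over $\mathcal C_h$, we obtain

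$$\mathbb E\sum_{Q\in\mathcal S_h}e_Q\le5A_h2^{-h},\qquad\mathbb E\sum_{Q\in\mathcal S_h}e_Q^2\le25A_h4^{-h}.\tag{5}$$

In the descent, $m/w=2^{h-H}/A_h$. For $h=0$, the last term of (4) is therefore at most $2^{-H}$. For $h\ge1$, Assumption 2(a) gives $\Delta(x_P)\le2\Delta(x_Q)+2^{1-h}$ for every child $P$ of $Q\in\mathcal S_{h-1}$. Thus

$$\sum_a\Delta(x_a)\le A_h\big(2\Delta(z_H)+2^{1-h}\big)+2b\sum_{Q\in\mathcal S_{h-1}}e_Q .$$

By (5) and $A_{h-1}\le A_h$, the last term of (4) is at most $2G_H+(2+20b)2^{-H}$.

In round $r$ of the tournament, $A=16^{J-r}$ and $m/w=4^r16^{-J}$. Also $A_H\le b\,16^J$. By the Cauchy–Schwarz inequality and (5), the last term of (4) is at most

$$G_H+4^r16^{-J}\sqrt{16^{J-r}}\sqrt{25\,b\,16^J4^{-H}}=G_H+5\sqrt b\,2^{-H}.$$

(ii) The claim is trivial for $H=0$, which covers tick 1. Otherwise, the test containing tick $k$ creates $A+1$ episode starts, all within its own ticks. Each equals $k$ with probability at most $1/w$. Every test of epoch $H$ has $A/w\le2^{-H}$.

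(iii) The claim is trivial for $H=0$. Otherwise, the episode starts after the last descent test of epoch $H-1$, and that test lasts at least $4^{H-1}$ ticks.

(iv) We have $A_h\le4bK2^{dh}$, so $w_h\le8bcK2^{(d+2)H}2^{-(H-h)/2}$. Also $16^J\le16M_H\le48K2^{dH}$, so the values of $w$ in the tournament sum to at most $96K2^{(d+2)H}$. Sum over the tests of an epoch, and then over epochs $0,\dots,H$. ∎

**Completing the proof.** Write $N=N(n)$. For $k\le N$, let $\ell'_k=\min(t_k,n)-t_{k-1}$ and let $H(k)$ be the epoch of tick $k$. We have

$$\mathcal R_n=\sum_{k\le N}\ell_k'\,\Delta(x^{(k)})+\sum_{s\le n}(f(X_s)-Y_s).$$

Condition on the offsets, and consider an episode that starts at tick $k$ and contains $L$ of the first $n$ steps. By Assumption 1, its expected contribution to the second sum is at most

$$\min\{L,\ \ell_k+L/\sqrt k\}\le\ell_k'+L/\sqrt k .$$

Charge $\ell'_k$ to the starting tick, and $1/\sqrt k$ to each of the $L$ steps. With $\gamma=1/(d+2)\le1/2$, Lemma 3 gives

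$$\mathbb E\mathcal R_n\le C_b\sum_{k\le N}\ell_k'\,2^{-H(k)}\le C_bK^\gamma\sum_{k\le N}\ell'_k\,k^{-\gamma}.$$

The lengths $\ell_k$ are nondecreasing and $k^{-\gamma}$ is decreasing. For $N\ge2$, Chebyshev's sum inequality gives

$$\sum_{k<N}\ell_kk^{-\gamma}\le\frac{t_{N-1}}{N-1}\sum_{k<N}k^{-\gamma}\le3\,t_{N-1}N^{-\gamma}.$$

The last tick adds $(n-t_{N-1})N^{-\gamma}$. The whole sum is therefore at most $3nN^{-\gamma}$. ∎

## B Proof of Theorem 2

We apply the testing argument of Auer et al. (2002) and Kleinberg (2004) to weighted ticks.

Given $f$, define an environment as follows. At the first step of a tick, it draws a Bernoulli reward with mean $f(X_t)$. For the rest of the tick, it repeats the previous reward whatever arms are pulled. Then $B(t_{k-1},L)=0$, so Assumption 1 holds. For $t_{k-1}\le t<t_k$ we have $B(t,L)\le\ell_k$. For the clock of $\tau$ this is at most $\tau(t)$, so (1) holds as well.

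Write $N=N(n)$ and set

$$a=\min\{1,(K/N)^{1/(d+2)}\},\qquad q=\lceil2/a\rceil,\qquad\varepsilon=\frac1{4q}\in\Big[\frac a{12},\frac18\Big].$$

Divide the domain into $M=Kq^d\ge2$ cubes of side $1/q$, with centers $c_i$. For $d=0$ these are the $K$ arms. Let $f_0\equiv1/2$. For $1\le i\le M$, let $f_i(x)=1/2+(\varepsilon-\|x-c_i\|_\infty)_+$ on cube $i$, and $f_i=1/2$ elsewhere. Write $\mathbb P_i$ and $\mathbb E_i$ for the law and expectation of the first $n$ steps under $f_i$.

Let $N_i$ count the ticks $k\le N$ whose first pull lies in cube $i$. Let $V_i$ be the fraction of the $n$ steps that belong to those ticks. Then $\mathbb E_i\mathcal R_n\ge\varepsilon n(1-\mathbb E_iV_i)$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\varepsilon^2\,\mathbb E_0N_i$. By the inequalities of Pinsker and Jensen, and since $q^{d+2}\ge4N/K$,

$$\frac1M\sum_{i=1}^M\mathbb E_iV_i\le\frac1M+\sqrt{\frac{2\varepsilon^2N}M}\le\frac12+\frac1{\sqrt{32}}<\frac34 .$$

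So some $i$ has $\mathbb E_i\mathcal R_n\ge\varepsilon n/4\ge an/48$. ∎

## C Proof of Theorem 3

A *switch at time $t$* means $X_{t+1}\ne X_t$. Let $a(s)$ be the time of the last switch before step $s$, or $0$ if there is none.

**(a)** Enumerate the family. As in Proposition 1, choose each $\ell_k$ so large that the inequality of Assumption 1 at tick $k$ holds in the first $k$ environments. Run RTT with this clock.

In environment $i$ the inequality holds for all $k\ge i$. Let $H_0$ be an epoch that begins after tick $i$. Lemma 1 and the recursion of Lemma 2 apply from epoch $H_0$ on, and give $G_H\le(1632+2^{H_0})2^{-H}$. Lemma 3 then holds with a constant that also depends on $i$. The episodes that start before tick $i$ cover a bounded number of steps. The last part of Appendix A now gives

$$\mathbb E\mathcal R_n\le C\big(1+nN(n)^{-1/(d+2)}\big)$$

with $C$ independent of $n$. Since $N(n)\to\infty$, the claim follows.

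**(b)** First let arm 1 always pay $1/2$ and arm 2 always pay $0$. A learner with sublinear expected regret in this environment has probability zero of staying on arm 2 forever. So there is an increasing integer function $L(t)\ge1$ with

$$\mathbb P(X_{t+1}=\dots=X_{t+L(t)}=2)\le2^{-t-2}\qquad\text{for all }t\ge0.$$

Now change the environment so that arm 2 pays $1$ at step $s$ whenever $s>a(s)+L(a(s))$. The new environment has $f^*=1$ and satisfies (1) with $\tau=L$, but with no constant $\tau$.

Run the learner in both environments with the same private randomness. With probability at least $1/2$, the two runs coincide forever and no reward exceeds $1/2$. Hence $\mathbb E\mathcal R_n\ge n/4$ in the new environment.

**(c)** For an arm $j$ and $0<|\theta|\le1/8$, define the mean rewards

$$\mu_s=\frac12-\frac14\mathbf 1\{s\le2a(s)\}+\theta\,\mathbf 1\Big\{X_s=j,\ s>\frac{a(s)+1}{2|\theta|}\Big\}.\tag{6}$$

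The *base* environment omits the last term. The two indicators are never both equal to one. We record three properties.

- We have $f(x)=1/2+\theta\mathbf 1\{x=j\}$, and $\mu_s\le f^*$ at every step. In the base environment $f\equiv1/2$.
- Over a run of one arm that starts after step $a\le t$, the deviations $|\mu_s-f(x)|$ sum to at most $a/4+(a+1)/2$. So (1) holds with $\tau(t)=t+1$.
- A switch at time $t$ forces $\mu_s=1/4$ for all $t<s\le2t$. It thus costs at least $t/4$ by time $2t$.

For this proof take $Y_s=\mu_s$. Suppose that in the base environment the learner has positive probability of switching only finitely often. Then, for some $T$ and $i$, the event $\{X_s=i\text{ for all }s\ge T\}$ has probability $p>0$. Choose $j\ne i$ and $\theta=\min\{1/8,1/(2T)\}$. On this event the last term of (6) is never active, so the event also has probability $p$ under (6). There $\mathbb E\mathcal R_n\ge p\theta n$, contrary to the hypothesis.

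So in the base environment the learner almost surely switches infinitely often. Each switch time $t$ has $\mathcal R_{2t}\ge t/4$, which gives $\limsup_n\mathcal R_n/n\ge1/8$.

Let $p_j$ be the probability of a switch in $[2^{j-2},2^{j-1})$. The Borel–Cantelli lemma forces $\sum_jp_j=\infty$, and $\mathbb E\mathcal R_{2^j}\ge2^{j-4}p_j$. This proves the divergence.

Finally, a deterministic learner would have $\mathbb E\mathcal R_n=\mathcal R_n$ in the base environment, and this is not sublinear. ∎

## D Proof of Theorem 4

**Upper bounds.** A *sweep* with integer ratio $\lambda\ge2$, started after step $t$, pulls arm $i$ until step $T_i=\max(t,\lambda)\lambda^i$, for $i=1,\dots,K$ in turn. Its *winner* is the arm with the largest sample mean.

The run of arm $i$ starts after a step no later than $T_i/\lambda$, and its length is at least $T_i/2\ge\lambda^2/2$. Because the environment is action-driven, the means $\mu_s$ along this run are determined when it starts. By (1), their average is within $4\kappa/\lambda$ of $f(i)$. The noise terms $Y_s-\mu_s$ are martingale differences, and their average has $L^2$ norm at most $1/\lambda$. Summing the errors over the arms, the winner has expected gap at most $5\kappa K/\lambda$.

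If the winner is then pulled until step $n\ge T_K$, one more use of (1) gives

$$\mathbb E\mathcal R_n\le T_K+\kappa(T_K+1)+5\kappa Kn/\lambda .\tag{7}$$

For (a), sweep from $t=0$ with $\lambda=\lfloor n^{1/(K+2)}\rfloor$. Then $T_K=\lambda^{K+1}$, and (7) is $O(n^{(K+1)/(K+2)})$.

For (b), take $r_0$ such that $2^r\ge2(K+1)r$ for all $r\ge r_0$. For each $r\ge r_0$, set $\lambda=2^r$, draw $u_r$ uniformly from $\{\lambda,\dots,3\lambda/2-1\}$, and start a sweep with ratio $\lambda$ after step $2^{u_r}$. This sweep ends at step $e_r=2^{u_r+Kr}$. Since $\lambda e_r\le2^{2\lambda}$, the sweeps do not overlap. Between sweeps, pull the latest winner.

Let $r>r_0$ and $2^\lambda\le n<2^{2\lambda}$, where $\lambda=2^r$, and condition on all the draws. If $n\le2^{u_r}$ or $n\ge\lambda e_r$, then the latest sweep ended by step $2n/\lambda$ and had ratio at least $\lambda/2$. In these cases (7) is $O(n/\lambda)$. The remaining case has probability at most $2(K+1)r/\lambda$ and regret at most $n$. Hence

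$$\mathbb E\mathcal R_n=O(nr/\lambda)=O(n\log\log n/\log n).$$

**Lower bound in (b).** The environments (6) and the base environment belong to the class, and their expected regret is nonnegative. If the learner's expected regret fails to be $o(n)$ in one of them, we are done. Otherwise the proof of Theorem 3(c) gives $\sum_j2^{-j}\mathbb E\mathcal R_{2^j}=\infty$ in the base environment. This rules out $\mathbb E\mathcal R_n<n/(\log n)^{1+\eta}$ for all large $n$.

**Lower bound in (a).** Use Bernoulli rewards with the means (6), and $\theta=\pm\varepsilon$. Set

$$\varepsilon=(K^22^{K+3}n)^{-1/(K+2)},\qquad S=\Big\lfloor\frac1{32K^2\varepsilon^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{\varepsilon n}2\Big\rfloor .$$

Take $n$ large, so that $\varepsilon\le1/8$ and $1\le S\le T\le n/4$. Call step $s$ *exposed* if $s>(a(s)+1)/(2\varepsilon)$.

We claim that on every trajectory some arm has no exposed pull in $(S,T]$. Otherwise there are exposed steps $S<s_1<\dots<s_K\le T$ with distinct arms. Then $a(s_{i+1})\ge s_i$, so $s_{i+1}>s_i/(2\varepsilon)$. This gives the contradiction

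$$s_K>\frac{(2\varepsilon)^{1-K}}{32K^2\varepsilon^2}=\frac{\varepsilon n}2\ge T.$$

Let $A_{j,+}$ be the event that arm $j$ has no exposed pull in $(S,T]$ and $X_T\ne j$. Define $A_{j,-}$ in the same way, with $X_T=j$. One of these $2K$ events, call it $A$, has probability at least $1/(2K)$ in the base environment. Consider the environment (6) with the corresponding arm $j$ and sign of $\theta$.

Each step contributes at most $4\varepsilon^2$ to the divergence between the base environment and this one. By Pinsker's inequality, their laws on the first $S$ steps differ in total variation by at most $\varepsilon\sqrt{2S}\le1/(4K)$. On $A$, their reward laws agree throughout $(S,T]$. So the conditional probability of $A$ given the first $S$ steps is the same in both. Hence $A$ has probability at least $1/(4K)$ under (6).

On $A$ there are two cases.

- If the learner switches at some time in $[T,n/2]$, it loses at least $T/4$.
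- Otherwise it pulls $X_T$ throughout $(n/4,n/2]$. For the plus sign, $X_T\ne j$, so each of these steps loses at least $\varepsilon$. For the minus sign, $X_T=j$ and these steps are exposed, since $(a(s)+1)/(2\varepsilon)\le T/(2\varepsilon)\le n/4$. Again each loses $\varepsilon$.

Since $\mu_s\le f^*$ at every step,

$$\mathbb E\mathcal R_n=\mathbb E\sum_{s\le n}(f^*-\mu_s)\ge\frac1{4K}\min\Big\{\frac T4,\ \varepsilon\Big(\frac n4-1\Big)\Big\}=\Omega\big(n^{(K+1)/(K+2)}\big).\qquad∎$$
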